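# A short proof of the polyhedrality of $t$-branch closures of rational polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix positive integers $t$ and $l$, and consider sets that are unions of the interiors of $t$ full-dimensional rational polyhedra of max-facet-width at most $l$. The main examples are $t$-branch split sets. Dash, Günlük and Morán (2017) proved that, for a rational polyhedron $P$, every family of such sets has a finite subfamily with the following property: the cuts for $P$ given by any member of the family are implied by those given by a single member of the subfamily. In particular, the closure of $P$ with respect to the family is a polyhedron. We give a short proof of this theorem in its full generality. Apart from the Minkowski–Weyl theorem, it uses only linear algebra and the pigeonhole principle. It needs no induction on $t$ or on the dimension, and no separate treatment of nonpointed or lower-dimensional polyhedra.

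## 1 Introduction

A class of cutting planes usually supplies infinitely many inequalities for a given polyhedron, and a basic question is whether finitely many of them suffice. For split cuts and rational polyhedra, Cook, Kannan and Schrijver [5] showed that they do. Andersen, Cornuéjols and Li [1] extended this to arbitrary families of split sets, and Andersen, Louveaux and Weismantel [2] to maximal lattice-free rational polyhedra of bounded max-facet-width. Averkov [3] removed the lattice-free assumption and obtained a stronger conclusion: the family has a finite subfamily such that each set is dominated by one member of that subfamily. His short proof records where each set cuts the edges of the polyhedron and applies the Gordan–Dickson lemma.

Li and Richard [11] introduced cuts derived from a union of several split sets. The effect of such a union is no longer determined by the edges. Dash, Günlük and Morán proved polyhedrality of the closure for unions of two split sets in [6]. In [7] they established finite domination for unions of any fixed number of split sets or, more generally, of sets of bounded max-facet-width. They later obtained an analogous result for lattice closures [8].

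The proof in [7] is the only one we know for the general theorem. It first reduces to pointed polyhedra and then runs a double induction, on the dimension and on the number of sets in the union. Dominating families for the facets are merged using Higman's theorem on products of well-quasi-orders [10]. A geometric lemma from [6] shows that each set not yet dominated covers a ball of fixed radius. Bang's plank theorem [4], preceded by a unimodular change of coordinates in the lower-dimensional case, then leaves finitely many possibilities for the intersection of one constituent of that set with the polyhedron.

In this paper we prove the same theorem without any of these steps.

### 1.1 Preliminaries

An affine function $f(x)=c^Tx-d$ on $\mathbb{R}^n$ is *integral* if $c\in\mathbb{Z}^n$ and $d\in\mathbb{Z}$. For a positive integer $l$, let $\mathcal{M}_l$ be the family of all sets

$$M=\{x\in\mathbb{R}^n : 0<f(x)<l \text{ for all } f\in F\}, \tag{1}$$

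where $F$ is a finite set of integral affine functions. If $M\in\mathcal{M}_l$ and $x\notin M$, then by (1) there is an integral affine function $f$ such that

$$f(M)\subseteq(0,l) \qquad\text{and}\qquad f(x)\notin(0,l). \tag{2}$$

We say that such an $f$ *separates* $x$ from $M$. For a positive integer $t$, put

$$\mathcal{T}^*_{t,l}=\{M^1\cup\dots\cup M^t : M^1,\dots,M^t\in\mathcal{M}_l\},$$

where repetitions are allowed.

These families contain all the sets covered by the main theorem of [7]. A split set has the form (1) with $l=1$ and $|F|=1$, so every $t$-branch split set lies in $\mathcal{T}^*_{t,1}$. A full-dimensional rational polyhedron $L$ has *max-facet-width* at most $l$, in the sense of [3] and [7], if

$$L=\{x\in\mathbb{R}^n : 0\le g(x)\le k \text{ for all } g\in G\}$$

for some positive integer $k\le l$ and some finite set $G$ of nonconstant integral affine functions. The interior of $L$ then has the form (1), with $F$ consisting of the functions $g$ and $k-g$ for $g\in G$. We do not assume that any of these sets is lattice-free.

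Let $P\subseteq\mathbb{R}^n$ and $\mathcal{T}\subseteq\mathcal{T}^*_{t,l}$. Following [7], we say that $T'$ *dominates* $T$ on $P$ if

$$\operatorname{conv}(P\setminus T')\subseteq\operatorname{conv}(P\setminus T).$$

A subfamily $\mathcal{T}'\subseteq\mathcal{T}$ is *dominating for $P$* if every member of $\mathcal{T}$ is dominated on $P$ by some member of $\mathcal{T}'$. The *closure* of $P$ with respect to $\mathcal{T}$ is

$$\operatorname{Cl}(P,\mathcal{T})=\bigcap_{T\in\mathcal{T}}\operatorname{conv}(P\setminus T),$$

where an empty intersection is $\mathbb{R}^n$.

The only result that we use without proof is the Minkowski–Weyl theorem for rational data (see [12, Chapters 7 and 8]). It states that every nonempty rational polyhedron $Q=\{x: Bx\le h\}$, pointed or not, can be written as

$$Q=\operatorname{conv}(W)+\{r: Br\le 0\}$$

for some finite set $W\subseteq Q\cap\mathbb{Q}^n$. Conversely, the sum of a rational polyhedral cone and the convex hull of finitely many rational points is a rational polyhedron. We regard the empty set as a rational polyhedron, and a Minkowski sum with an empty summand is empty.

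### 1.2 Summary of results

Our main result, Theorem 1, is [7, Theorem 2]. It says that if $P$ is a rational polyhedron and $t,l$ are fixed, then every $\mathcal{T}\subseteq\mathcal{T}^*_{t,l}$ has a finite dominating subfamily for $P$, and $\operatorname{Cl}(P,\mathcal{T})$ is a rational polyhedron. The result for $t$-branch split sets [7, Theorem 1] is a special case. Our contribution is the proof, which occupies Sections 2 and 3. Section 4 treats mixed-integer sets and domination on finite unions of rational polyhedra.

### 1.3 Proof technique

We certify domination by finitely many points. For each $T$ there is a finite set $W(T)$ of rational points outside $T$ such that $T$ dominates every member of $\mathcal{T}^*_{t,l}$ that misses $W(T)$. If no finite dominating subfamily existed, the pigeonhole principle would produce infinite sequences of rational points $x_i$ and sets $M_i\in\mathcal{M}_l$ in which each $M_i$ contains $x_1,\dots,x_{i-1}$ but not $x_i$. Lemma 1 shows in a few lines that there are no such sequences.

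Several ingredients come from earlier work. Lemma 3 is a rational form of [7, Lemma 8], and its argument along rays is the one used there and, for $t=1$, in [3, Lemma 2.2]; see also [2]. Averkov [3, Lemma 2.3] uses, at the vertices of $P$, the fact that integral affine functions take only finitely many values in $(0,l)$ at a given rational point. The nested subfamilies in Lemma 2 are a standard device for well-quasi-orders, used for instance in the proof of [7, Lemma 2]. Lemma 2 can also be viewed as a compactness statement of the kind studied for Noetherian spaces [9]. What appears to be new is Lemma 1, together with its application to points that vary with $T$.

## 2 Rational points and sets of bounded max-facet-width

The two lemmas in this section do not involve the polyhedron $P$. Throughout, $t$ and $l$ are fixed positive integers.

**Lemma 1.** *Let $x_1,x_2,\ldots\in\mathbb{Q}^n$ and $M_1,M_2,\ldots\in\mathcal{M}_l$ be infinite sequences such that $x_i\in M_j$ whenever $i<j$. Then $x_i\in M_i$ for some $i$.*

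*Proof.* Suppose not, and for each $j$ let $f_j$ separate $x_j$ from $M_j$. The affine hulls of the initial segments of $x_1,x_2,\ldots$ form an increasing chain of affine subspaces of $\mathbb{R}^n$. Hence there is an $m$ such that every $x_i$ is an affine combination of $x_1,\dots,x_m$. Let $D$ be a positive integer with $Dx_1,\dots,Dx_m\in\mathbb{Z}^n$.

For $j>m$ the points $x_1,\dots,x_m$ lie in $M_j$, and therefore

$$\big(Df_j(x_1),\dots,Df_j(x_m)\big)\in\{1,\dots,Dl-1\}^m.$$

This set is finite, so two indices $i,j$ with $m<i<j$ give the same vector. The affine functions $f_i$ and $f_j$ then agree at $x_1,\dots,x_m$, and hence at $x_i$. Since $x_i\in M_j$, we obtain $f_i(x_i)=f_j(x_i)\in(0,l)$. This contradicts the choice of $f_i$. ∎

We now pass to unions of $t$ sets.

**Lemma 2.** *Let $\mathcal{T}\subseteq\mathcal{T}^*_{t,l}$, and for each $T\in\mathcal{T}$ let $W(T)$ be a finite subset of $\mathbb{Q}^n\setminus T$. Then there is a finite $\mathcal{T}'\subseteq\mathcal{T}$ such that every $T\in\mathcal{T}$ is disjoint from $W(T')$ for some $T'\in\mathcal{T}'$.*

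*Proof.* For each $T\in\mathcal{T}$ fix a representation $T=M^1(T)\cup\dots\cup M^t(T)$ with all $M^k(T)\in\mathcal{M}_l$. Call $\mathcal{F}\subseteq\mathcal{T}$ *good* if there is a finite $\mathcal{T}'\subseteq\mathcal{T}$ such that every member of $\mathcal{F}$ is disjoint from $W(T')$ for some $T'\in\mathcal{T}'$. Call $\mathcal{F}$ *bad* otherwise. The empty family is good, and so is any finite union of good families.

Suppose that $\mathcal{F}_1=\mathcal{T}$ is bad. Given a bad family $\mathcal{F}_i$, pick any $T_i\in\mathcal{F}_i$ and write

$$\mathcal{F}_i=\{T\in\mathcal{F}_i : T\cap W(T_i)=\emptyset\}\ \cup\bigcup_{x\in W(T_i)}\ \bigcup_{k=1}^{t}\ \{T\in\mathcal{F}_i : x\in M^k(T)\}.$$

This is a finite union whose first term is good, so one of the other terms is bad. That is, there are $x_i\in W(T_i)$ and $k_i\in\{1,\dots,t\}$ such that

$$\mathcal{F}_{i+1}=\{T\in\mathcal{F}_i : x_i\in M^{k_i}(T)\}$$

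is bad. The construction therefore continues indefinitely.

We have $x_i\notin T_i$ because $x_i\in W(T_i)$. For $j>i$ we have $T_j\in\mathcal{F}_j\subseteq\mathcal{F}_{i+1}$, and so $x_i\in M^{k_i}(T_j)$. Choose $k$ such that $I=\{i : k_i=k\}$ is infinite. Then

$$x_i\notin M^k(T_i)\quad\text{and}\quad x_i\in M^k(T_j)\qquad\text{for all } i,j\in I \text{ with } i<j.$$

The sequences $(x_i)_{i\in I}$ and $(M^k(T_i))_{i\in I}$ contradict Lemma 1. Hence $\mathcal{T}$ is good, as claimed. ∎

## 3 $t$-branch closures of rational polyhedra

### 3.1 Subtracting one set from a polyhedron

The next lemma provides the finite sets $W(T)$.

**Lemma 3.** *Let $P=\{x\in\mathbb{R}^n : Ax\le b\}$ with $A$ and $b$ rational, let $C=\{r\in\mathbb{R}^n : Ar\le 0\}$, and let $T\in\mathcal{T}^*_{t,l}$. Then*

$$\operatorname{conv}(W)+C\subseteq\operatorname{conv}(P\setminus T)\qquad\text{for every } W\subseteq P\setminus T. \tag{3}$$

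*Moreover, equality holds for some finite set $W\subseteq(P\setminus T)\cap\mathbb{Q}^n$.*

*Proof.* Write $T=M^1\cup\dots\cup M^t$ with all $M^k\in\mathcal{M}_l$. Let $x\in W$ and $r\in C$, and for each $k$ let $f_k$ separate $x$ from $M^k$. As $\lambda\to\infty$, the value $f_k(x+\lambda r)$ either stays equal to $f_k(x)$ or tends to $\pm\infty$. In both cases it lies outside $(0,l)$ for all large $\lambda$. By (2), we can thus choose $\lambda\ge1$ with $x+\lambda r\in P\setminus T$. The point $x+r$ lies on the segment from $x$ to $x+\lambda r$, so it belongs to $\operatorname{conv}(P\setminus T)$. This shows that $W+C\subseteq\operatorname{conv}(P\setminus T)$, and taking convex hulls gives (3).

By (1), the complement of each $M^k$ is a finite union of sets of the form $\{x: f(x)\le0\}$ or $\{x: f(x)\ge l\}$ with $f$ integral. Hence $P\setminus T$ is the union of finitely many nonempty polyhedra $Q$, possibly none, each obtained by adding rational inequalities to $Ax\le b$. By the Minkowski–Weyl theorem, each such $Q$ is contained in $\operatorname{conv}(W_Q)+C$ for some finite $W_Q\subseteq Q\cap\mathbb{Q}^n$. Let $W$ be the union of the sets $W_Q$. The convex set $\operatorname{conv}(W)+C$ contains $P\setminus T$, so equality holds in (3). ∎

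### 3.2 Main result

**Theorem 1** (Dash, Günlük and Morán [7])**.** *Let $P\subseteq\mathbb{R}^n$ be a rational polyhedron, let $t$ and $l$ be positive integers, and let $\mathcal{T}\subseteq\mathcal{T}^*_{t,l}$. Then $\mathcal{T}$ has a finite dominating subfamily for $P$, and $\operatorname{Cl}(P,\mathcal{T})$ is a rational polyhedron.*

*Proof.* Let $C$ be as in Lemma 3. For each $T\in\mathcal{T}$, that lemma gives a finite set $W(T)\subseteq(P\setminus T)\cap\mathbb{Q}^n$ with

$$\operatorname{conv}(P\setminus T)=\operatorname{conv}(W(T))+C. \tag{4}$$

Let $\mathcal{T}'$ be the finite subfamily given by Lemma 2. For any $T\in\mathcal{T}$ there is a $T'\in\mathcal{T}'$ with $W(T')\subseteq P\setminus T$. By (4) and (3),

$$\operatorname{conv}(P\setminus T')=\operatorname{conv}(W(T'))+C\subseteq\operatorname{conv}(P\setminus T).$$

Thus $\mathcal{T}'$ is dominating for $P$. It follows that $\operatorname{Cl}(P,\mathcal{T})=\operatorname{Cl}(P,\mathcal{T}')$, which by (4) is an intersection of finitely many rational polyhedra. ∎

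## 4 Concluding remarks

We close by recovering two related results of [7].

### 4.1 Mixed-integer sets

Suppose that only the first $p$ variables are required to be integral. The sets used to derive cuts are then unions of sets of the form (1) whose defining functions depend only on these $p$ variables. For fixed $t$ and $l$, they form a subfamily of $\mathcal{T}^*_{t,l}$. Since Theorem 1 allows an arbitrary subfamily, the corresponding mixed-integer closure of a rational polyhedron is finitely generated. This is [7, Corollary 15].

### 4.2 Finite unions of polyhedra

Let $P_1,\dots,P_s\subseteq\mathbb{R}^n$ be rational polyhedra and let $\mathcal{T}\subseteq\mathcal{T}^*_{t,l}$. Apply Lemma 2 with $W(T)$ equal to the union of the $s$ finite sets that Lemma 3 gives for $P_1,\dots,P_s$. As in the proof of Theorem 1, we obtain a finite $\mathcal{T}'\subseteq\mathcal{T}$ such that each $T\in\mathcal{T}$ is dominated by a single $T'\in\mathcal{T}'$ on all the $P_i$ at once. Since

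$$\operatorname{conv}\Big(\Big(\bigcup_{i=1}^s P_i\Big)\setminus T\Big)=\operatorname{conv}\Big(\bigcup_{i=1}^s\operatorname{conv}(P_i\setminus T)\Big),$$

the subfamily $\mathcal{T}'$ is also dominating for $P_1\cup\dots\cup P_s$. In [7], the passage from one polyhedron to several rests on Higman's theorem and is needed inside the induction. Here it requires only a larger set $W(T)$.
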